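# Spherical Data Gain the Least from Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-directed linear regression, a learner predicts the labels of $n$ unit vectors in $\mathbb R^d$ in an order of its own choosing. Kontonis, Ma and Tzamos showed that the best order is hard to approximate in general. They also showed that on uniformly spherical data, taking the easiest example first beats a random order by a factor $\Omega(\min(d,s))$, where $s\approx n^{2/d}$. We ask whether this gain is due to the structure of spherical data.

We show that it is not: the sphere is asymptotically the least favorable dataset. On *every* dataset in general position, an order found in almost linear time gains a factor $(\frac12-o(1))\,s\ln s$, apart from the unavoidable cost of the first example. On spherical data no order does better. We also determine the optimal cost for $c^d$ spherical examples, for each fixed $c>1$. Easiest-first is asymptotically optimal exactly when $c$ is at least a critical constant, approximately $1.135$.

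## 1 Introduction

An online learner pays for each prediction before it sees the correct label. If the unlabeled examples are known in advance, it can try to pay less by choosing their order. This model is called self-directed learning [GS94, BKM97]. Kontonis, Ma and Tzamos [KMT23] studied it for noiseless linear regression with the square loss.

**The Cost of an Order** A dataset $X$ is a multiset of $n$ unit vectors in $\mathbb R^d$. The label of $x$ is $w^*\cdot x$, where $w^*$ is uniform on the unit sphere. For a sequence $x_0,x_1,\dots$, define the *residuals*
$$r_i=\operatorname{dist}\big(x_i,\operatorname{span}(x_0,\dots,x_{i-1})\big)^2 .$$
The best predictor that follows this sequence has expected total loss $\frac1d\sum_i r_i$ [KMT23, Proposition 3.4].

**Definition 1.1** (Spanning Cost and Gain [KMT23])**.** *The cost of an order $\sigma$ of $X$ is $C(\sigma)=\sum_i r_i$. Let $C^*(X)$ and $\bar C(X)$ be its minimum and its average over all orders. The gain of $\sigma$ is $\bar C(X)/C(\sigma)$, and the optimal gain is $\mathcal G^*(X)=\bar C(X)/C^*(X)$.*

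The first example always costs $1$, so $1\le\mathcal G^*(X)\le\bar C(X)\le d$. Orders that depend on the labels are covered by Remark 4.5.

**Structure or Size?** Under the Exponential Time Hypothesis, $\mathcal G^*$ is hard to approximate on arbitrary datasets [KMT23]. For this reason, that work turns to structured data, and proves a gain of $\Omega(\min(d,n^{2/d}))$ for independent uniform points on the sphere. However, this gain is large only for large datasets, so the result does not separate the effect of structure from that of size. To separate them we must discount degenerate examples, since any number of copies of an orthonormal basis has gain $1$.

**Definition 1.2** (Richness)**.** *Let $m$ be the largest number of examples of $X$ on a hyperplane through the origin. The richness of $X$ is $s=(n/m)^{2/d}$.*

For data in general position, $m=d-1$, so $s=(1-o(1))n^{2/d}$ as $d\to\infty$. We study the following question.

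*Among all datasets of a given richness, which one gains the least from ordering, and how much does it gain?*

### 1.1 Our Results and Techniques

The answer is expressed through
$$\mathcal G_0(X)=\left(\frac1{\bar C(X)}+\frac{2}{s\ln s}\right)^{-1}.$$
The first term accounts for the first example. Our first result needs no distributional assumption.

**Theorem 1.3** (Every Rich Dataset Gains)**.** *For every $\epsilon>0$ there are $M$ and a deterministic algorithm with the following property. Given any dataset $X$ with $d,s\ge M$, it uses $O(n^{1+\epsilon})$ operations on real numbers and outputs an order with gain at least $(1-\epsilon)\,\mathcal G_0(X)$.*

The main step is an isoperimetric inequality for the cost of a random order. It shows that every dataset is, somewhere, essentially as dense as the uniform distribution on a ball of radius $\sqrt{2\bar C/d}$. The algorithm moves to such a place. It then repeatedly selects a tight cluster and projects out its span.

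Our second result shows that spherical data attain equality.

**Theorem 1.4** (Spherical Data Gain No More)**.** *Let $X$ consist of $n$ independent uniform points on the sphere. As $\min(d,s)\to\infty$, with probability $1-o(1)$,*
$$\mathcal G^*(X)=(1+o(1))\,\mathcal G_0(X)=\Big(\frac12+o(1)\Big)\Big(\frac1d+\frac1{s\ln s}\Big)^{-1}.$$
*The easiest-first order attains this gain up to a factor $1-o(1)$.*

Consider the datasets for which the first example is not the bottleneck, that is, $\bar C\gg s\ln s$. Among these, the least possible gain is $(\frac12+o(1))s\ln s$, and the sphere attains it.

For bounded richness, easiest-first need not be optimal, even on the sphere.

**Theorem 1.5** (A Threshold for Easiest-First)**.** *There is an explicit $a_c\in(0,1]$ such that the following holds. Fix $a>0$, and let $X$ consist of $n=e^{(a+o(1))d/2}$ independent uniform points on the sphere. With probability $1-o(1)$ as $d\to\infty$, easiest-first costs*

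- *$(1+o(1))\,C^*(X)$ if $a\ge a_c$;*
- *at least $(1+c(a))\,C^*(X)$, for some $c(a)>0$, if $a<a_c$.*

The constant is given by formula (4). Numerically $a_c\approx0.253$, which corresponds to $n\approx1.135^d$. The numerical value is not used in the proofs. Below the threshold, it pays to accept slightly harder examples early, choosing them so that later examples become easier.

### 1.2 Related Work

The closest work is [KMT23]. Its positive results concern spherical data, for which it proves that easiest-first is an $O(\log d)$-approximation. We extend its gain bound to all datasets, improve it by a factor $\ln s$, and find the leading constant. Our lower bounds refine its union bound over sequences. Self-directed classification is studied in [DKTZ23, DH24], where the objective is the number of mistakes.

The idea of selecting a cluster, projecting it out and repeating comes from Zakharov's work on Heilbronn's problem [Zak22]. That work bounds the product of the residuals in fixed dimension. We need their sum, in growing dimension, relative to a random order of the same points. That comparison rests on Busemann's random simplex inequality [Bus53], in the stochastic form presented by Paouris and Pivovarov [PP17].

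The variational problem in Section 5 has the same shape as the one for the continuous random energy model [BK04]. There too, a monotonicity condition decides whether greedy search is optimal [ABM18]. That model has independent branches, whereas all our sequences share one pool of examples. We handle this by a truncated second moment argument, similar in spirit to [MNSZ22].

## 2 Notation and Preliminaries

Let $B(z,\rho)$ be a closed Euclidean ball, $B^d$ the unit ball, and $\omega_d$ its volume. Put $t_i=i/d$. For $0<t<1$ and $0<y\le1-t$, define
$$K(t,y)=(1-t)\ln\frac{1-t}{y}+t\ln\frac{t}{1-y},$$
and put $K(t,y)=0$ for $y>1-t$. As a function of $y$, this is convex, nonincreasing and continuously differentiable.

For $1\le i<d$, the squared distance $r$ from a uniform unit vector to a fixed $i$-dimensional subspace has law $\mathrm{Beta}(\frac{d-i}2,\frac i2)$. Its mean is $1-t_i$, and by [DG03, Lemma 2.2],
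$$\Pr(r\le y)\le e^{-dK(t_i,y)/2}.\tag{1}$$
The residuals of independent uniform unit vectors are independent and have these laws.

We use *Abel summation* in the following form. If $w_1\ge\dots\ge w_k\ge0$ and every partial sum of $z_1,\dots,z_k$ is at least $-c$, then $\sum_iw_iz_i\ge-cw_1$.

The *easiest-first* order of [KMT23] splits the examples, without looking at them, into groups $0,\dots,d-1$. It takes $x_0$ from group $0$, and takes as $x_i$ the example of group $i$ closest to the current span. We allow any group sizes that are at least $n/d^3$.

## 3 The Gain under Arbitrary Data

In this section we prove Theorem 1.3 from two propositions, whose proofs are in Appendix A.

**From a Cheap Random Order to a Dense Ball** Call a probability measure $\mu$ on $\mathbb R^d$ *$\gamma$-spread* if $\mu(B(z,\gamma))\le\gamma^d$ for all $z$. The uniform measure on $B^d$ is $\gamma$-spread, and $d$ samples from it cost about $d/2$. No spread measure is substantially cheaper.

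**Proposition 3.1** (Isoperimetry of the Spanning Cost)**.** *For every $\epsilon>0$ there are $\gamma_0>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $0<\gamma\le\gamma_0$. If $\mu$ is $\gamma$-spread on $\mathbb R^d$, then $d$ independent samples from $\mu$ have expected cost at least $(1-\epsilon)d/2$.*

The measure may be discrete, and $\gamma_0$ does not depend on $d$. Both points matter, since we apply the proposition to an empirical measure.

**From a Dense Ball to a Cheap Order** The algorithm uses a subroutine $\mathrm{Cluster}(Z,\rho)$, implemented in Appendix A.3. It returns a subset of $Z$ that lies in a ball of radius $(1+\gamma)\rho$ and is at least as large as the intersection of $Z$ with any ball of radius $\rho$. Points are counted with multiplicity.

---

**Algorithm 1** DensestFirst$(X,S,R)$

1. Set $\gamma=1/\ln^2S$, $\;u=\gamma^2S$, $\;b=\lceil\gamma d\rceil$ and $\delta=(1+\gamma)\gamma R$.
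2. Let $Y=\mathrm{Cluster}(X,\gamma R)$. Select any example of $Y$.
3. While the span $L$ of the selected examples has dimension $k<d$:
   - Set $\rho_k=\delta\,u^{-(1+k/d)/2}/(1-u^{-1/2})$.
   - Project $Y$ onto $L^\perp$ and apply Cluster with radius $\rho_k$.
   - Among the returned examples, select $\min(b,d-k)$ with linearly independent projections. Abort if this is impossible.
4. Select the remaining examples in any order.

---

**Proposition 3.2.** *Let $S\le d$ and $R^2\le5$, and let $S\to\infty$. If some ball of radius $\gamma R$ contains more than $mu^{d/2}$ examples, then Algorithm 1 outputs an order of cost at most*
$$1+o(1)+(1+o(1))\frac{R^2d}{S\ln S}.$$
*On any input it uses at most $n(7/\gamma)^d\operatorname{poly}(d,\log n)$ operations.*

**Proof of Theorem 1.3** Assume $\epsilon\le1/2$, and let $M$ be a large integer. Put $S=\lfloor\min(s,d)\rfloor$. Let $R^2$ be the least multiple of $d^{-2}$ exceeding $2\bar C/((1-\epsilon)d)$. Then $R^2\le5$.

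Draw $d$ examples from $X$ with replacement. Repeated draws cost nothing, and deleting them leaves an initial segment of a uniformly random order. Hence the expected cost is at most $\bar C$. After scaling by $1/R$, it is less than $(1-\epsilon)d/2$.

By Proposition 3.1, the scaled empirical measure is not $\gamma$-spread. So some ball of radius $\gamma R$ contains more than $\gamma^dn\ge mu^{d/2}$ examples. Proposition 3.2 then gives an order of cost at most
$$(1+O(\epsilon))\Big(1+\frac{2\bar C}{S\ln S}\Big).$$
We may replace $S$ by $s$ in this bound. Indeed, if $s\le d$ then $S=\lfloor s\rfloor$, and if $s>d$ then the fraction is at most $2/\ln d$.

The algorithm need not know $s$ or $\bar C$. It tries every integer $S\in[M,\min(d,n^{2/d})]$ and every multiple $R^2\in(0,5]$ of $d^{-2}$, and keeps the cheapest order. Since $n\ge S^{d/2}$, we have $(7\ln^2S)^d\le n^{\epsilon/2}$ for large $M$. The total time is therefore $O(n^{1+\epsilon})$. Rescaling $\epsilon$ completes the proof. $\square$

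## 4 The Gain under Spherical Data

Throughout this section and the next, $X$ consists of $n$ independent uniform unit vectors. Every prefix of an order has a limited budget for unusually small residuals.

**Lemma 4.1** (Prefix Budget)**.** *Let $\hat a=\frac2{d-1}\ln(nd^2)$. With probability at least $1-1/d$, every order of $X$ satisfies*
$$\sum_{i=1}^kK(t_i,r_i)\le\hat a\,(k+1)\qquad\text{for all }1\le k<d.$$

In the next two statements, $\min(d,s)\to\infty$. The proofs are in Appendix B.

**Proposition 4.2.** *With probability $1-o(1)$, every order costs at least $(1-o(1))\big(1+\frac d{s\ln s}\big)$, already in its first $o(d)$ steps.*

**Proposition 4.3.** *With probability $1-o(1)$, easiest-first costs at most $1+(1+o(1))\frac d{s\ln s}$.*

**Proof of Theorem 1.4** When both $X$ and $\sigma$ are random, $C(\sigma)$ is a sum of $d$ independent variables in $[0,1]$, with total mean $(d+1)/2$. Its conditional expectation $\bar C(X)$ therefore has variance at most $d$. Thus $\bar C(X)=(1+o(1))d/2$ with probability $1-o(1)$. Now apply Propositions 4.2 and 4.3. $\square$

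**Remark 4.4.** *Adding examples to a spanning dataset cannot increase $C^*$. So Proposition 4.2 also gives $C^*=\Omega(d)$, with probability 99%, when $s$ is bounded. Every order costs between $1$ and $d$. Hence the approximation factor $O(\log d)$ of [KMT23] can be replaced by an absolute constant in all regimes.*

**Remark 4.5** (Label-Dependent Orders)**.** *Our lower bounds also hold for learners that choose examples using past labels. Given the history, with current span $L_i$ of dimension $i$, the projection $w^*_{L_i^\perp}$ has a uniformly random direction in $L_i^\perp$. So the next conditional expected loss is at least $r_i\|w^*_{L_i^\perp}\|^2/(d-i)$, and the joint law of these norms does not depend on the learner.*

*By (1), with probability $1-o(1)$ we have $\|w^*_{L_i^\perp}\|^2\ge(1-\epsilon)(1-t_i)$ for all $i\le(1-\epsilon)d$. The expected loss is thus at least $(1-2\epsilon)/d$ times the least cost of these steps. Omitting the later steps does not affect Proposition 4.2, and changes the cost in Proposition 5.1 by at most $\epsilon d$.*

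## 5 When Is Easiest-First Optimal?

Fix $a>0$, let $n=e^{(a+o(1))d/2}$, and let $d\to\infty$. Lemma 4.1 suggests the convex program
$$\Phi_d(a)=\min\Big\{\frac1d\sum_{i=1}^{d-1}y_i\;:\;y_i>0,\ \ \sum_{i=1}^kK(t_i,y_i)\le ak\ \text{ for }1\le k<d\Big\}.\tag{2}$$
The prefix budgets turn out to be the only obstruction.

**Proposition 5.1** (The Optimal Cost)**.** *With probability $1-o(1)$, $\;C^*(X)/d=\Phi_d(a)+o(1)$.*

Easiest-first spends a budget of $a$ at every step. Let $g_a(t)\in(0,1-t)$ solve $K(t,g_a(t))=a$, and put $\Psi(a)=\int_0^1g_a(t)\,dt>0$.

**Lemma 5.2.** *With probability $1-o(1)$, easiest-first costs $(\Psi(a)+o(1))d$.*

It remains to decide when saving budget for later is worthwhile. For $0<\Delta<1-t$, define
$$F_t(\Delta)=\ln\frac{(1-t)(t+\Delta)}{t(1-t-\Delta)}-\frac{\Delta}{t(1-t)+\Delta^2}.\tag{3}$$

**Proposition 5.3.** *For each $t\in(0,1/2)$, the function $F_t$ has a unique zero $\Delta_t\in(0,1-t)$. The constant*
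$$a_c=\sup_{0<t<1/2}K(t,\,1-t-\Delta_t)\tag{4}$$
*lies in $(0,1]$. If $a\ge a_c$, then $\Phi_d(a)\to\Psi(a)$. If $a<a_c$, then $\limsup_d\Phi_d(a)<\Psi(a)$.*

These three statements, proved in Appendix C, together give Theorem 1.5.

## 6 Conclusion and Limitations

The gain from ordering on spherical data is a consequence of size alone. Apart from the cost of the first example, every equally rich dataset gains asymptotically at least as much, and a suitable order can be found in almost linear time.

Our results assume noiseless labels and a uniform prior. A large guaranteed gain requires exponentially many examples, as the sphere itself shows. We prove that the sphere is extremal as $s\to\infty$, and leave open whether it is extremal at each fixed $s$. Below $a_c$, we prove that an order better than easiest-first exists, but give no polynomial-time algorithm for finding it.

## A Missing Proofs from Section 3

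We start with two volume estimates. If $\mu$ is $\gamma$-spread on $\mathbb R^d$ and $E$ is compact, integrating $\mu(B(z,\gamma))$ over $z\in E+\gamma B^d$ gives
$$\mu(E)\le\operatorname{vol}(E+\gamma B^d)/\omega_d.\tag{5}$$
Let $H$ be the binary entropy in nats. The inclusion $\sqrt{h/d}\,B^h\times\sqrt{1-h/d}\,B^{d-h}\subseteq B^d$ gives
$$\omega_h\,\omega_{d-h}/\omega_d\le e^{dH(h/d)/2}\le2^{d/2}.\tag{6}$$

### A.1 Bounded Measures

We use the following rearrangement inequality [PP17, Corollary 3.9]. Let $G:(\mathbb R^D)^j\to[0,\infty)$. Suppose that, for every unit vector $\theta$ and all $y_1,\dots,y_j\perp\theta$, the map $\tau\mapsto G(y_1+\tau_1\theta,\dots,y_j+\tau_j\theta)$ is even and quasi-convex. Then, for independent random arguments with densities, $\Pr(G>\alpha)$ does not increase when the densities are replaced by their symmetric decreasing rearrangements.

**Lemma A.1** (Stochastic Busemann Inequality [PP17])**.** *Let $j\le D$. The Gram determinant of $j$ independent vectors in $\mathbb R^D$ with densities at most $1/\omega_D$ stochastically dominates that of $j$ independent uniform points of $B^D$.*

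*Proof.* Let $Y$ have columns $y_i$. The function
$$\det(Y^\top Y+\tau\tau^\top)=\det(Y^\top Y)+\tau^\top\operatorname{adj}(Y^\top Y)\,\tau$$
is even and convex in $\tau$. So we may assume that the densities are radial and at most $1/\omega_D$. The directions are then uniform and independent of the norms, and each norm satisfies $\Pr(\|x\|\le y)\le y^D$. The Gram determinant is increasing in each norm, which proves the claim. $\square$

**Lemma A.2.** *For every $\eta\in(0,1/2)$ and $A\ge1$ there is $\gamma_1>0$ such that the following holds for all sufficiently large $D$ and all $\gamma\le\gamma_1$. If $\nu$ is $\gamma$-spread and supported in $AB^D$, then $D$ independent samples from $\nu$ have expected cost at least $(1-O(\eta))D/2$. The implied constant is absolute.*

*Proof.* Put $k=\lfloor(1-\eta)D\rfloor$ and consider the first samples $x_0,\dots,x_{k-1}$. Choose $c\in(0,1/2]$ with $2\sqrt2A(2c)^\eta\le1/2$, and set $\gamma_1=c\eta/3$. All $o(1)$ terms are uniform in $\nu$ and $\gamma$.

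*The samples are well conditioned.* Let $L$ be a $k$-dimensional subspace. By (5) and (6),
$$\nu\{x:\operatorname{dist}(x,L)\le c\}\le(2A)^k(2c)^{D-k}2^{D/2}\le2^{-D}.$$
So with probability $1-o(1)$, each of the $k$ samples is at distance more than $c$ from the span of the others. Let $G_j$ be the Gram matrix of the first $j$ samples. The diagonal entries of $G_j^{-1}$ are the inverse squared distances from each of these $j$ vectors to the span of the rest. Hence $\operatorname{tr}G_j^{-1}\le j/c^2$ for all $j\le k$.

*Smoothing barely increases the determinants.* Let $\tilde x_i=x_i+\gamma z_i$, with $z_i$ independent and uniform in $B^D$. Let $\tilde G_j$ be the corresponding Gram matrices. With probability $1-o(1)$, the matrix with columns $z_i$ has operator norm at most $3$. To see this, obtain it by rescaling the columns of a standard Gaussian matrix, which has norm at most $(2+o(1))\sqrt D$ and columns of length $(1+o(1))\sqrt D$.

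On this event, $\tilde G_j\preceq(1+\eta)\big(G_j+\frac{9\gamma^2}{\eta}I\big)$. Therefore
$$\det\tilde G_j\le(1+\eta)^j\exp\Big(\frac{9\gamma^2}\eta\operatorname{tr}G_j^{-1}\Big)\det G_j\le e^{2\eta j}\det G_j.\tag{7}$$

*Comparison with the ball.* Since $\nu$ is $\gamma$-spread, $\tilde x_i$ has density at most $1/\omega_D$. For uniform points of $B^D$, the $i$-th residual is at least $e^{-\eta}(1-i/D)$ for all $i<k$, except with probability $e^{-\Omega_\eta(D)}$. This follows from (1) and $\Pr(\|z\|\le y)=y^D$.

Apply Lemma A.1 for each $j\le k$, take a union bound, and use (7). With probability $1-o(1)$, the residuals of the original samples satisfy
$$\prod_{i<j}r_i=\det G_j\ge\prod_{i<j}w_i\quad\text{for all }j\le k,\qquad\text{where }w_i=e^{-3\eta}(1-i/D).$$
Now $r_i\ge w_i+w_i\ln(r_i/w_i)$, and the $w_i$ decrease. Abel summation gives
$$\sum_{i<k}r_i\ge\sum_{i<k}w_i\ge(1-O(\eta))D/2.\qquad\square$$

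### A.2 Proof of Proposition 3.1

We may assume that the expected cost is at most $d/2$. Fix a small $\eta>0$, and put $h=\lceil\eta d\rceil$ and $D=d-h$. We reduce to Lemma A.2.

*A contraction makes most of the measure bounded.* For independent samples $x,y_1,\dots,y_{d-1}$,
$$\mathbf E\sum_{i=0}^{d-1}\operatorname{dist}\big(x,\operatorname{span}(y_1,\dots,y_i)\big)^2\le d/2.$$
Fix $y_1,\dots,y_{d-1}$ for which the same bound holds in expectation over $x$ alone. Choose an orthonormal basis with $y_i\in\operatorname{span}(e_1,\dots,e_i)$ for all $i$. Then $\mathbf E\sum_jj\,(x\cdot e_j)^2\le d/2$.

Define $Te_j=\min(1,\sqrt{j/h})\,e_j$. This is a contraction with
$$\det T=\sqrt{h!/h^h}\ge e^{-h/2},\qquad\mathbf E\|Tx\|^2\le\frac1{2\eta}.$$
Call $x$ an *outlier* if $\|Tx\|>1/\eta$. By Markov's inequality, this has probability at most $\eta/2$.

*Projecting out the outliers.* With probability $1-o(1)$, at most $h$ of $d$ fresh samples are outliers. Condition on such a set of outlier positions and on their values. Let $W$ be an $h$-dimensional subspace containing their images under $T$, and let $P$ be the projection onto $W^\perp$.

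The contraction $PT$ does not increase any residual, and it maps the outliers to zero. It maps the other samples, at least $D$ of them, to independent draws from the law $\nu$ of $PTx$ conditioned on $x$ not being an outlier. This law is supported in the ball of radius $1/\eta$ in $W^\perp$.

*The projected measure is spread.* Put $\gamma'=\gamma/\eta$, and assume $\gamma'\le1$. For $z\in W^\perp$, consider the convex body
$$E=T^{-1}\big(B_{W^\perp}(z,\gamma')\times B_W(0,1/\eta)\big).$$
It contains a ball of radius $\gamma'$, so $E+\gamma B^d$ lies in a translate of $(1+\eta)E$. By (5) and (6), for large $d$,
$$\nu(B(z,\gamma'))\le2\mu(E)\le2(1+\eta)^d\,e^{h/2}\,\eta^{-h}\,e^{dH(h/d)/2}\,(\gamma')^D\le(\lambda\gamma')^D,$$
where $\lambda=1+O(\eta\ln(1/\eta))$ depends only on $\eta$.

After dilation by $\lambda$, the measure $\nu$ is $\lambda\gamma'$-spread and supported in a ball of radius $\lambda/\eta$. Lemma A.2 applies once $\gamma$ is small in terms of $\eta$. The original expected cost is therefore at least $(1-o(1))(1-O(\eta))D/(2\lambda^2)$. This exceeds $(1-\epsilon)d/2$ for small $\eta$ and large $d$. $\square$

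### A.3 Proof of Proposition 3.2

*Implementing Cluster.* In dimension $D\le d$, take the cubic grid of spacing $2\gamma\rho/\sqrt D$. Its covering radius is $\gamma\rho$. Each input point votes for all grid points within distance $(1+\gamma)\rho$, and we return the voters of a most popular grid point. Every ball of radius $\rho$ lies in a grid-centered ball of radius $(1+\gamma)\rho$, so the output is large enough.

Comparing volumes, each point casts at most $\omega_D\big(3\sqrt D/(2\gamma)\big)^D\le(7/\gamma)^D$ votes. They can be enumerated coordinate by coordinate and counted by sorting. This proves the time bound.

*The algorithm does not abort.* The set $Y$ lies in a ball of radius $\delta$ and has more than $mu^{d/2}$ elements. Its projection onto $L^\perp$ also lies in a ball of radius $\delta$. Choose a center uniformly in the concentric ball of radius $\delta+\rho_k$. Since $\delta+\rho_k\le\delta/(1-u^{-1/2})$, the expected fraction of projected points within $\rho_k$ of this center is
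$$\Big(\frac{\rho_k}{\delta+\rho_k}\Big)^{d-k}\ge u^{-(1+k/d)(d-k)/2}\ge u^{-d/2}.$$
So Cluster returns more than $m$ examples. They span $\mathbb R^d$, and hence their projections span $L^\perp$.

*The cost of one iteration.* Let $p_1,\dots,p_{b'}$ be the projections of the selected examples, where $b'\le b$. They lie in a ball of radius $\rho=(1+\gamma)\rho_k$. The first example costs at most $4\delta^2$, because $L$ contains a point of $Y$.

Let $\bar p_j$ be the mean of $p_1,\dots,p_j$. For $j\ge2$, the $j$-th example costs at most $\|p_j-\bar p_{j-1}\|^2\le4\rho^2$. The update formula for the sample variance gives
$$\sum_{j=2}^{b'}\Big(1-\frac1j\Big)\|p_j-\bar p_{j-1}\|^2=\sum_{j=1}^{b'}\|p_j-\bar p_{b'}\|^2\le b\rho^2.$$
The iteration therefore costs at most $4\delta^2+(b+4\ln b)\rho^2$.

*The total cost.* There are at most $1+1/\gamma$ iterations, so the terms $4\delta^2$ sum to $O(\gamma R^2)=o(1)$. Since $S\le d$, we have $b\to\infty$ and $b\ln u/d\to0$. The iterations start at $k=1,1+b,1+2b,\dots$, so the other terms sum to at most
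$$(1+o(1))\frac{b\delta^2}u\sum_{j\ge0}u^{-jb/d}=(1+o(1))\frac{\delta^2d}{u\ln u}=(1+o(1))\frac{R^2d}{S\ln S}.$$
Step 2 costs $1$ and Step 4 costs nothing. $\square$

## B Missing Proofs from Section 4

*Proof of Lemma 4.1.* Fix $k+1$ distinct indices in a given order. The variables $E_i=\frac d2K(t_i,r_i)$ are independent, and (1) gives $\Pr(E_i\ge y)\le e^{-y}$. Hence $\mathbf E\,e^{(1-1/d)E_i}\le d$. By Markov's inequality, this sequence violates the bound with probability at most $d^k(nd^2)^{-(k+1)}$. Summing over at most $n^{k+1}$ sequences, and over $k$, gives at most $\sum_{k\ge1}d^{-k-2}\le1/d$. $\square$

*Proof of Proposition 4.2.* If $s>d$, the first example already proves the claim. Assume $s\le d$, so that $\hat a=\ln s+o(1)$, and work on the event of Lemma 4.1. Put
$$w(t)=t^{t/(1-t)}e^{-\hat a/(1-t)}.$$
This function is decreasing, since the derivative of $t\ln t/(1-t)$ is $(\ln t+1-t)/(1-t)^2\le0$. For all $r>0$ we have $K(t,r)\ge(1-t)\ln\frac{1-t}r+t\ln t$. Rearranging and using $e^y\ge1+y$ gives
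$$r\ge(1-t)\,w(t)\,e^{(\hat a-K(t,r))/(1-t)}\ge w(t)\big(1-t+\hat a-K(t,r)\big).$$

Take $k=\lfloor d(\ln s)^{-2/3}\rfloor$. In every order, the partial sums of $\hat a-K(t_i,r_i)$ are at least $-\hat a$. Abel summation gives
$$\sum_{i=1}^kr_i\ge\sum_{i=1}^k(1-t_i)w(t_i)-\hat ae^{-\hat a}.$$
The last term is $o(1)$. Uniformly for $i\le k$, we have $t_i\to0$ and $t_i^2\ln s\to0$. Thus $(1-t_i)w(t_i)=(1+o(1))s^{-1-t_i}$. The geometric sum is $(1+o(1))d/(s\ln s)$. Adding $r_0=1$ finishes the proof. $\square$

*Proof of Proposition 4.3.* Let $r\sim\mathrm{Beta}(\alpha,i/2)$ with $\alpha=(d-i)/2$. We claim that $\Pr(r\le y)\ge y^\alpha/d$ for $0<y\le1$. For $i\ge2$, this holds because $r$ is stochastically at most a $\mathrm{Beta}(\alpha,1)$ variable. For $i=1$ and $d\ge3$, it holds because the density at $y$ is at least $y^{\alpha-1}/2$.

Put $\tilde s=(n/d^5)^{2/d}=(1-o(1))s$. Group $i$ is independent of the current span. Each of its examples has residual at most $\tilde s^{-d/(d-i)}\le\tilde s^{-1-t_i}$ with probability at least $d^4/n$. So the group contains such an example except with probability at most $e^{-d}$. If all groups do, the total cost is at most
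$$1+\sum_{i\ge1}\tilde s^{-1-i/d}\le1+\frac d{\tilde s\ln\tilde s}.\qquad\square$$

## C Missing Proofs from Section 5

### C.1 The Convex Program

Mixing a feasible point of (2) with the all-ones vector, and using convexity, shows that
$$\Phi_d(a'')\le\Phi_d(a')\le\Phi_d(a'')+1-a'/a''\qquad(0<a'\le a'').\tag{8}$$
For $0<y<1-t$, put
$$\phi(t,y)=-\partial_yK(t,y)=\frac{1-t-y}{y(1-y)}.$$
Substitute $y=1-t/q$, where $t<q<1$. Then
$$\phi(t,1-t/q)=\frac{1-q}{1-t/q},\qquad\kappa(t,q):=K(t,1-t/q)=\ln q+(1-t)\ln\frac{1-t}{q-t}.$$
Both expressions increase in $t$ and strictly decrease in $q$. For $\kappa$, this follows from $\partial_q\kappa=-\frac{t(1-q)}{q(q-t)}$ and $\partial_t\kappa=z-1-\ln z$, where $z=\frac{1-t}{q-t}$. We also set $\kappa(t,1)=0$.

**Lemma C.1.** *A minimizer of (2) has the form $y_i=1-t_i/q_i$, with $t_i<q_i<1$ and $q_1\le\dots\le q_{d-1}$.*

*Proof.* The minimum is attained, since $K(t,y)\to\infty$ as $y\to0$. The all-ones vector is strictly feasible. So the Karush–Kuhn–Tucker conditions give multipliers $\lambda_k\ge0$, vanishing on slack constraints, with
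$$-\partial_yK(t_i,y_i)\sum_{k\ge i}\lambda_k=1.$$
In particular $y_i<1-t_i$.

Suppose that $q_{i+1}<q_i$. Then both $\phi$ and $K$ are strictly larger at $(t_{i+1},y_{i+1})$ than at $(t_i,y_i)$. The inequality for $\phi$ forces $\lambda_i>0$, so constraint $i$ is tight. Comparing it with constraints $i-1$ and $i+1$, where constraint $0$ is trivial, gives $K(t_{i+1},y_{i+1})\le a\le K(t_i,y_i)$. This contradicts the inequality for $K$. $\square$

### C.2 Proof of Proposition 5.1

*Lower bound.* On the event of Lemma 4.1, take the residuals of any order and replace $r_i$ by $1$ for $i\le\sqrt d$. The result is feasible for (2) with parameter $\hat a(1+d^{-1/2})=a+o(1)$. By (8), $C^*/d\ge\Phi_d(a)-o(1)$.

For the upper bound, we define a distribution on cheap sequences and show that $X$ contains one of its typical outcomes.

*The planted distribution.* Fix $0<\epsilon<\min(a/3,1/2)$. Let $q_i$ be given by Lemma C.1 for the parameter $a-3\epsilon$. Put $k=\lfloor(1-\epsilon)d\rfloor$, and define
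$$Q_i=\min\big(d,\lceil(q_i+\epsilon)d\rceil\big)\quad(1\le i\le k),\qquad Q_0=Q_1.$$
The $Q_i$ are nondecreasing, and $Q_i\ge i+\epsilon d$.

Draw a uniformly random orthonormal basis. Given the basis, draw $x_0,\dots,x_k$ independently, with $x_i$ uniform on the unit sphere of the span of the first $Q_i$ basis vectors. Call the resulting law $\mathbb P$. Let $\mathbb U$ be the law of $k+1$ independent uniform unit vectors.

The subspaces are nested, so under $\mathbb P$ the residuals are independent $\mathrm{Beta}(\frac{Q_i-i}2,\frac i2)$ variables. For large $d$, their means satisfy
$$1-\frac i{Q_i}\le1-\frac{t_i}{q_i}+\frac{2\epsilon}{t_i+2\epsilon}.$$
By Hoeffding's inequality and (8), with $\mathbb P$-probability $1-o(1)$,
$$\sum_{i=0}^kr_i\le d\big(\Phi_d(a)+O_a(\epsilon\ln(1/\epsilon))\big).\tag{9}$$

*The marginal densities.* Let $J=\{i_0<\dots<i_p\}\subseteq\{0,\dots,k\}$, and consider the subsequence $x_J$. Under both $\mathbb P$ and $\mathbb U$ its law is rotation invariant, and so is determined by the law of its Gram–Schmidt coordinates.

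Under both laws, the coordinates of different vectors are independent. The component of $x_{i_j}$ in the span of its predecessors in $J$ has a uniform direction, independent of its residual $r^J_j$. Only the Beta laws of the residuals differ. Hence the density of $x_J$ under $\mathbb P$ relative to $\mathbb U$ is
$$Z_J=\prod_{j=1}^p\zeta_{j,Q_{i_j}}(r^J_j),\qquad\zeta_{j,Q}(r)=\frac{f_j(d)}{f_j(Q)}\,r^{-(d-Q)/2},\qquad f_j(y)=\frac{\Gamma((y-j)/2)}{\Gamma(y/2)}.$$

*All marginal densities are small.* Let $\beta=\epsilon^2/2$, $t=j/d$ and $q=Q/d\ge t+\epsilon$. For $r\sim\mathrm{Beta}(\frac{Q-j}2,\frac j2)$,
$$\mathbf E\,\zeta_{j,Q}(r)^\beta=\Big(\frac{f_j(d)}{f_j(Q)}\Big)^\beta\,\frac{f_j(Q-\beta(d-Q))}{f_j(Q)}.$$
Put $\psi(z)=(z-t)\ln(z-t)-z\ln z$. Uniformly for $t+\epsilon/2\le z\le1$, Stirling's formula gives
$$\frac2d\ln f_j(zd)=\psi(z)-t\ln\frac d{2e}+o(1).$$
In this range $0\le\psi''\le2/\epsilon$. By Taylor's theorem, for large $d$,
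$$\frac2{\beta d}\ln\mathbf E\,\zeta_{j,Q}(r)^\beta\le\psi(1)-\psi(q)-(1-q)\psi'(q)+\epsilon=\kappa(t,q)+\epsilon.$$

Since $i_j\ge j$, Lemma C.1 gives $Q_{i_j}/d\ge q_{i_j}\ge q_j$. Thus every subsequence obeys the budget of the prefix of the same length:
$$\sum_{j=1}^p\kappa(t_j,Q_{i_j}/d)\le\sum_{j=1}^p\kappa(t_j,q_j)\le(a-3\epsilon)p.$$
It follows that $\mathbf E_{\mathbb P}Z_J^\beta\le e^{\beta(a-2\epsilon)d|J|/2}$. Put $N=e^{(a-\epsilon)d/2}$. By Markov's inequality,
$$\sum_{J\ne\emptyset}\mathbb P\big(Z_J>N^{|J|}\big)\le\big(1+e^{-\beta\epsilon d/2}\big)^d-1=o(1).$$

*The second moment.* Let $\mathcal E$ be the event that (9) holds and $Z_J\le N^{|J|}$ for all nonempty $J$. Put $V=Z_{\{0,\dots,k\}}\mathbf 1_{\mathcal E}$. Then $\mathbf E_{\mathbb U}V=\mathbb P(\mathcal E)=1-o(1)$. With $Z_\emptyset=1$, every $J$ satisfies
$$\mathbf E_{\mathbb U}[V\mid x_J]\le Z_J\mathbf 1\{Z_J\le N^{|J|}\}\le N^{|J|}.$$

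Take $k+1$ disjoint groups of $n'=\lfloor n/d\rfloor$ examples. Let $\overline V$ be the average of $V$ over all sequences whose $i$-th element lies in group $i$. Two independent uniform choices of such sequences agree exactly on $J$ with probability at most $(n')^{-|J|}$. For such a pair, the expected product of their $V$-values is
$$\mathbf E_{\mathbb U}\big[\mathbf E_{\mathbb U}[V\mid x_J]^2\big]\le N^{|J|}\,\mathbf E_{\mathbb U}V\le N^{|J|}.$$
Since $N/n'=e^{-\Omega(d)}$, we obtain $\mathbf E\overline V^2\le(1+N/n')^d=1+o(1)$. Therefore
$$\Pr(\overline V>0)\ge(\mathbf E\overline V)^2/\,\mathbf E\overline V^2=1-o(1).$$

When $\overline V>0$, the dataset contains a sequence satisfying (9). Completing it to an order costs at most $d-k-1\le\epsilon d$ more. Let $\epsilon\to0$. $\square$

### C.3 The Threshold

*Proof of Lemma 5.2.* By Stirling's formula, the $\mathrm{Beta}(\frac{d-i}2,\frac i2)$ density at $y$ is $\exp\big(-\frac d2(K(t_i,y)+o(1))\big)$. This holds uniformly for $(t_i,y)$ in compact subsets of $\{(t,y):t>0,\ 0<y<1-t\}$, where $K$ is strictly decreasing in $y$.

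At step $i$, easiest-first takes the minimum of $e^{(a+o(1))d/2}$ independent variables with this law. For fixed $\epsilon>0$ and $t_i\in[\epsilon,1-\epsilon]$, the density estimate and (1) show that this minimum is within $\epsilon$ of $g_a(t_i)$, except with probability $e^{-\Omega(d)}$. The other steps cost $O(\epsilon d)$ in total. Sum over $i$ and let $\epsilon\to0$. $\square$

*Proof of Proposition 5.3.* Write $v=t(1-t)$, and let $\ell$ be the logarithm in (3).

*The sign of $F_t$.* We have $F_t(0)=0$, and $F_t\to\infty$ as $\Delta\to1-t$. Moreover,
$$F_t'(\Delta)=\frac{\Delta\,\big[4v\Delta-(1-2t)(v-\Delta^2)\big]}{(t+\Delta)(1-t-\Delta)(v+\Delta^2)^2}.$$
For $t\ge1/2$, the bracket is positive because $\Delta^2<v$, so $F_t>0$. For $t<1/2$, the bracket starts negative and increases. So $F_t$ has a unique zero $\Delta_t\in(0,1-t)$, and is negative exactly on $(0,\Delta_t)$.

This shows that $a_c>0$. Next, $K(t,1-t-\Delta)$ is a relative entropy between two Bernoulli laws, and its sum with the reverse relative entropy is $\Delta\ell$. At $\Delta_t$ we have $\Delta\ell=\Delta^2/(v+\Delta^2)\le1$. Hence $a_c\le1$.

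*A monotonicity criterion.* Put $\phi_a(t)=\phi(t,g_a(t))$, $y=g_a(t)$ and $\Delta=1-t-y$. Direct differentiation gives
$$\partial_tK=-\ell,\qquad g_a'=-\frac\ell\phi,\qquad\partial_t\phi=-\frac1{y(1-y)},\qquad\partial_y\phi=-\frac{v+\Delta^2}{y^2(1-y)^2}.$$
By the chain rule,
$$\phi_a'(t)=\frac{v+\Delta^2}{\Delta\,y(1-y)}\,F_t(\Delta).$$
Since $K(t,1-t-\Delta)$ increases with $\Delta$, we have $\phi_a'(t)<0$ exactly when $t<1/2$ and $a<K(t,1-t-\Delta_t)$. So $\phi_a$ is nondecreasing if and only if $a\ge a_c$.

*The case $a\ge a_c$.* Let $(y_i)$ be feasible for (2). By convexity,
$$y_i-g_a(t_i)\ge\frac{a-K(t_i,y_i)}{\phi_a(t_i)}.$$
The numerators have nonnegative partial sums, and the weights $1/\phi_a(t_i)$ are nonincreasing. By Abel summation, the feasible point $(g_a(t_i))_i$ is optimal. Its value is a Riemann sum converging to $\Psi(a)$.

*The case $a<a_c$.* Now $\phi_a$ strictly decreases on some interval. Inside it, choose disjoint compact intervals $I_1$ and $I_2$ of equal positive length, with $I_1$ to the left of $I_2$. For a small $\tau>0$, take $y_i=g_{a-\tau}(t_i)$ on $I_1$, $\;y_i=g_{a+\tau}(t_i)$ on $I_2$, and $y_i=g_a(t_i)$ elsewhere. If $I_2$ contains one more grid point than $I_1$, leave one of its points at $g_a(t_i)$.

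This point is feasible, because the budget is saved before it is spent. Since $\partial_ag_a=-1/\phi_a$, its value converges to
$$\Psi(a)+\tau\Big(\int_{I_1}\frac{dt}{\phi_a(t)}-\int_{I_2}\frac{dt}{\phi_a(t)}\Big)+O(\tau^2).$$
The coefficient of $\tau$ is negative, so this is less than $\Psi(a)$ for small $\tau$. $\square$
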